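\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of consistency for the group fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Bleakley and Vert on the first change-point
selected by the group fused Lasso, when the number of signals grows and their length is
fixed. The squared score of a position is the weighted sum of a corner of the Gram matrix
of the centered observations. Up to the change-point, the entries of this matrix take only
two values in the limit. Counting them gives the exact critical noise level of the
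unweighted method, the consistency of the weighted method, and the extension of both to a
change-point with fluctuating position. The noise only needs a finite variance.
\end{abstract}

\section{Introduction}

A jump that is invisible in one noisy signal can be located exactly if enough signals share
it. This matters in genomics, where the length $n$ of a profile is set by the measuring
device and the number $p$ of profiles grows with the cohort. Bleakley and Vert
\cite{BV,VB} proposed the group fused Lasso for this problem, and studied the first
change-point it selects as $p\to\infty$ with $n$ fixed. They showed that the unweighted
method finds a single shared change-point below an explicit noise level and misses it above
that level \cite[Theorem~2]{BV}. Suitable weights remove the restriction on the noise
\cite[Theorem~3]{BV}, and both results extend to a position that varies between profiles
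\cite[Theorem~4]{BV}.

Their proof rewrites the estimator as a group Lasso regression and computes the inner
products of the columns of its design matrix. It derives the mean and covariance of the
cumulative sum (CUSUM) process, identifies non-central $\chi^2$ laws, and arrives at a limit
function with two branches, which is recomputed as a mixture for fluctuating positions.
The closest later work is that of Torgovitski \cite{Tor}. He makes the link with CUSUM
estimators explicit, and treats other weights and dependent noise with finite fourth
moments, again through the two-branch limit function. Independently of \cite{BV,VB}, Bai
\cite{Bai} proved consistency of the least squares estimator, which corresponds to the
weighted method.

In this paper we prove all three theorems by taking the limit before forming cumulative
sums. Up to the change-point, the inner product of two distinct centered observations,
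divided by $p$, tends to a constant $\rho$. For an observation with itself, the limit is
$\rho+\sigma^2$, where $\sigma^2$ is the noise variance. The squared norm of a sum of $i$
of them, divided by $p$, therefore tends to
\[
i\sigma^2+i^2\rho ,
\]
and the theorems can be read from this parabola. The proof needs no design matrix, no CUSUM
covariance, no distribution theory, and no formula for the limit beyond the change-point.
From probability it uses only the law of large numbers and Chebyshev's inequality.

Several ingredients come from earlier work. The reduction to a CUSUM maximum, the use of
time symmetry and the comparison of the change-point with its neighbor are in \cite{BV},
and the parabola is the left branch of the limit function found there. Optimality conditions
in terms of partial sums of residuals are classical for $p=1$; see, e.g., \cite{RW}. That
finitely many observations acquire a deterministic geometry in high dimension is due to
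Hall, Marron and Neeman \cite{HMN}, and has been used for other change-point methods in
\cite{DRMG,GBG}. Our contribution is the shorter route that this viewpoint gives to the
theorems of \cite{BV}.

Section~\ref{sec:notation} sets the notation and Section~\ref{sec:formulation} defines the
estimator. The results are stated in Section~\ref{sec:theory}, and complete proofs are in
Annexes A--D.

\section{Notation}\label{sec:notation}

We write $[a,b]$ for the set of integers from $a$ to $b$. For a matrix
$M\in\RR^{n\times p}$, $M_k$ is its $k$-th row, and $\bar M$ is the centered matrix with
rows $\bar M_k=M_k-\frac1n\sum_{l=1}^n M_l$. We say that $M$ \emph{jumps} at position
$i\in[1,n-1]$ if $M_{i+1}\neq M_i$. Norms are Euclidean (Frobenius for matrices), and
$\delta_{kl}$ is the Kronecker symbol. The length $n\geq2$ is fixed, and limits of random
variables are in probability as $p\to\infty$.

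\section{Formulation}\label{sec:formulation}

\subsection{The estimator and its first change-point}

Let the columns of $Y\in\RR^{n\times p}$ be the observed profiles. For $\lambda\geq0$, the
group fused Lasso estimate $V^\lambda$ is the unique solution of the strictly convex problem
\begin{equation}\label{eq:gfl}
\min_{V\in\RR^{n\times p}}\ \frac12\nm{Y-V}^2
+\lambda\sum_{i=1}^{n-1}\frac{\nm{V_{i+1}-V_i}}{d_i}\,.
\end{equation}
The \emph{unweighted} method has $d_i=1$, and the \emph{weighted} method has
$d_i=\sqrt{n/(i(n-i))}$.

We are interested in the jump that appears first as $\lambda$ decreases. Let $\lambda_0$ be
the supremum of the $\lambda$ for which $V^\lambda$ has a jump. A position $i$ is a
\emph{first change-point} if $V^\lambda$ jumps at $i$ for values of $\lambda$ arbitrarily
close to $\lambda_0$. To allow for ties, ``the first change-point is in $A$'' means that
there is at least one and that all of them are in $A$.

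\subsection{Reformulation with partial sums}

Let $S_i=\bar Y_1+\dots+\bar Y_i$, and call $d_i\nm{S_i}$ the \emph{score} of position $i$.

\begin{lemma}\label{lem:first}
If the rows of $Y$ are not all equal, then a first change-point exists, and every first
change-point has maximal score.
\end{lemma}

This characterization is known \cite[Annex~B]{BV}, \cite[Proposition~2.4]{Tor}. Annex~A
derives it directly from \eqref{eq:gfl}.

\section{Theoretical analysis}\label{sec:theory}

Suppose that profile $j$ has one jump, of height $\beta_j$, at position $U_j\in[1,n-1]$:
\begin{equation}\label{eq:model}
Y_{k,j}=c_j+\beta_j\mathbf 1\{k>U_j\}+W_{k,j}\,.
\end{equation}
The levels $c_j$ are arbitrary, since centering removes them. The $W_{k,j}$ are i.i.d.\ with
mean $0$ and variance $\sigma^2<\infty$, and are independent of the heights and positions.
In \cite{BV} they are also Gaussian.

Before any profile has jumped, every row of the centered signal equals the vector
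$\mu\in\RR^p$ with entries $\mu_j=-\beta_j(1-U_j/n)$. This gives the key lemma, proved in
Annex~B.

\begin{lemma}\label{lem:corner}
Assume that $U_j\geq a$ for all $j$, and that $\nm{\mu}^2/p$ tends to a constant $m$. Put
$\rho=m-\sigma^2/n$ and $q(i)=i\sigma^2+i^2\rho$. Then, for $k,l,i\in[1,a]$,
\[
\frac{\ip{\bar Y_k}{\bar Y_l}}{p}\to\sigma^2\delta_{kl}+\rho
\qquad\text{and}\qquad
\frac{\nm{S_i}^2}{p}\to q(i)\,.
\]
\end{lemma}

\subsection{Consistent estimation of a shared change-point}

Here $U_j=u$ for all $j$, and the heights are deterministic with
$\frac1p\sum_{j=1}^p\beta_j^2\to\bar\beta^2\in(0,\infty)$. Reversing time if necessary, we
assume as in \cite{BV} that $u\geq n/2$.

\begin{theorem}[{\cite[Theorem~2]{BV}}]\label{thm:unweighted}
Let $\alpha=u/n$ and
\begin{equation}\label{eq:critical}
\tilde\sigma^2_\alpha=n\bar\beta^2\,
\frac{(1-\alpha)^2\left(\alpha-\frac1{2n}\right)}{\alpha-\frac12-\frac1{2n}}
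\quad\text{if }2u-1>n,
\qquad \tilde\sigma^2_\alpha=+\infty\quad\text{otherwise.}
\end{equation}
With probability tending to $1$, the first change-point of the unweighted group fused Lasso
equals $u$ if $\sigma^2<\tilde\sigma^2_\alpha$, and differs from $u$ if
$\sigma^2>\tilde\sigma^2_\alpha$.
\end{theorem}

The proof is in Annex~C. We make three remarks on the statement.
\begin{itemize}
\item The constant $\rho=\bar\beta^2(1-\alpha)^2-\sigma^2/n$ explains the boundary effect.
The signal aligns the steps $\bar Y_1,\dots,\bar Y_u$, while centering the noise turns them
against each other. When $\rho$ is negative enough, the walk $S_i$ starts back towards the
origin before time $u$.
\item The fraction in \eqref{eq:critical} is negative for $u=n/2$ and undefined for
$u=(n+1)/2$. The value $+\infty$ in these two cases agrees with the conclusion of
\cite[Annex~C]{BV}.
\item The condition $\bar\beta^2>0$ is implicit in \cite{BV}, since without it there may be
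no change to find. Our proof of failure above the critical level does not use it.
\end{itemize}

The weights make the contribution of the noise the same at every position, and the critical
level disappears.

\begin{theorem}[{\cite[Theorem~3]{BV}}]\label{thm:weighted}
For every $u$ and every $\sigma^2$, the first change-point of the weighted group fused Lasso
equals $u$ with probability tending to $1$.
\end{theorem}

This is also proved in Annex~C. In \cite{BV} the heights are written $d_u\beta_j$, which
rescales $\bar\beta^2$ and does not affect the statement.

\subsection{Consistent estimation of a change-point with fluctuating position}

Now let the pairs $(\beta_j,U_j)$ be i.i.d.\ copies of $(\beta,U)$, where
$0<E\beta^2<\infty$ and $U$ has support $[a,b]$. Reversing time if necessary, we assume that
$b\geq n/2$.

\begin{theorem}[{\cite[Theorem~4]{BV}}]\label{thm:fluctuating}
Let $\alpha=U/n$, $m=E[\beta^2(1-\alpha)^2]$ and
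\[
\tilde\sigma^2=nm\,\frac{2a-1}{2a-1-n}\quad\text{if }2a-1>n,
\qquad\tilde\sigma^2=+\infty\quad\text{otherwise.}
\]
The following hold with probability tending to $1$.
\begin{enumerate}
\item The first change-point of the unweighted method is in $[a,b]$ if
$\sigma^2<\tilde\sigma^2$, and outside $[a,b]$ if $\sigma^2>\tilde\sigma^2$.
\item The first change-point of the weighted method is in $[a,b]$, whatever $\sigma^2$.
\end{enumerate}
\end{theorem}

The proof is in Annex~D. When $\beta$ and $U$ are independent, as assumed in \cite{BV}, we
have $m=E\beta^2\,[(1-E\alpha)^2+\operatorname{var}(\alpha)]$. This is the threshold of
\cite{BV} up to two misprints in its statement there. The term
$\operatorname{var}(\alpha)^2$ should be $\operatorname{var}(\alpha)$, as in
\cite[Annex~E]{BV}. In the mirror case $b<n/2$, time reversal also replaces $1-E\alpha$ by
$E\alpha$.

\section{Conclusion}

The three consistency theorems of \cite{BV} follow from the limit of one corner of a Gram
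matrix. The argument does not need Gaussian noise, or independence between the height and
the position of a jump. Like the original theorems, it concerns only the first selected
change-point, and we do not address the conjecture of \cite[Section~5.3]{BV} on multiple
change-points.

\section*{Annex A: Proof of Lemma \ref{lem:first}}

Let $R_i=\sum_{k\leq i}(Y_k-V^\lambda_k)$, and add a vector $z$ to each of the first $i$ rows
of $V^\lambda$. The quadratic term of \eqref{eq:gfl} has gradient $-R_i$ at $z=0$. For $i=n$
the penalty does not change, so $R_n=0$. For $i<n$ only its $i$-th term changes. That term
is $(\lambda/d_i)$-Lipschitz in $z$, and its gradient at $z=0$ has norm $\lambda/d_i$ if
$V^\lambda$ jumps at $i$. Minimality therefore gives
\begin{equation}\label{eq:opt}
d_i\nm{R_i}\leq\lambda,\quad\text{with equality if $V^\lambda$ jumps at $i$.}
\end{equation}

Comparison with $V=0$ shows that $\nm{Y-V^\lambda}\leq\nm{Y}$. So the $R_i$ are bounded, and
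$\lambda_0<\infty$ by \eqref{eq:opt}. As $V^0=Y$ has a jump and there are finitely many
positions, a first change-point exists. The bounded path $V^\lambda$ is continuous, because
any limit point as $\lambda\to\lambda'$ solves \eqref{eq:gfl} for $\lambda'$. Hence
$V^{\lambda_0}$ has no jump, and $R_n=0$ gives $R_i=S_i$ at $\lambda_0$. Letting
$\lambda\to\lambda_0$ in \eqref{eq:opt}, we get $d_i\nm{S_i}\leq\lambda_0$ for all $i$, with
equality at every first change-point.\qed

\section*{Annex B: Proof of Lemma \ref{lem:corner}}

For $k\leq a$ we have $\bar Y_k=\mu+\bar W_k$. The columns of $\bar W$ are i.i.d.\ with mean
$0$ and covariances $\sigma^2(\delta_{kl}-1/n)$, so
$\ip{\bar W_k}{\bar W_l}/p\to\sigma^2(\delta_{kl}-1/n)$ by the law of large numbers. Given
$\mu$, the cross term $\ip{\mu}{\bar W_k}/p$ has mean $0$ and variance at most
$\sigma^2\nm{\mu}^2/p^2$, so it tends to $0$ by Chebyshev's inequality. Adding
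$\nm{\mu}^2/p\to m$ gives the first limit. Summing it over $k,l\leq i$ gives the second.\qed

\section*{Annex C: Proof of Theorems \ref{thm:unweighted} and \ref{thm:weighted}}

Apply Lemma~\ref{lem:corner} with $a=u$ and $m=\bar\beta^2(1-\alpha)^2$. Since $q(1)>0$, the
rows of $Y$ are not all equal, with probability tending to $1$, and Lemma~\ref{lem:first}
applies. If the limit of $d_i^2\nm{S_i}^2/p$ is strictly smaller at $i$ than at some other
position, then $i$ is \emph{eliminated}: the probability that it is a first change-point
tends to $0$.

Without weights, we look at
\begin{equation}\label{eq:step}
\frac{q(i)-q(i-1)}{2i-1}=m-\sigma^2\left(\frac1n-\frac1{2i-1}\right).
\end{equation}
The right side is non-increasing in $i\geq1$, and at $i=u$ it has the sign of
$\tilde\sigma^2_\alpha-\sigma^2$. If $\sigma^2>\tilde\sigma^2_\alpha$, then $u\geq2$ and
$q(u)<q(u-1)$, which eliminates $u$. If $\sigma^2<\tilde\sigma^2_\alpha$, then $q$ is
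strictly increasing on $[1,u]$, which eliminates every $i<u$.

With weights, $d_i^2q(i)=\sigma^2+nm\,i/(n-i)$ is strictly increasing, so every $i<u$ is
eliminated at any noise level.

The argument so far did not use $u\geq n/2$, so we may apply it to the rows in reverse order.
Reversal sends position $i$ to $n-i$, and preserves both the form of \eqref{eq:model} and,
since $d_i=d_{n-i}$, the problem \eqref{eq:gfl}. The change-point moves to $n-u\leq n/2$,
where the critical level is infinite. Thus both methods eliminate every $i>u$ at any noise
level.\qed

\section*{Annex D: Proof of Theorem \ref{thm:fluctuating}}

By the law of large numbers, Lemma~\ref{lem:corner} applies to $Y$ with $a$ and $m>0$, and to
the reversed data with $n-b\leq n/2$ and $E[\beta^2\alpha^2]>0$. Annex~C, with $a$ and $n-b$
in place of $u$ and $n-u$, then eliminates every position outside $[a,b]$ for the weighted
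method, and for the unweighted method when $\sigma^2<\tilde\sigma^2$.

It remains to treat the unweighted method with $\sigma^2>\tilde\sigma^2$. Then $a\geq2$, and
\eqref{eq:step} is negative for all $i\geq a$. Let $T_i$ be the $i$-th partial sum of the
centered signal of one profile. Its absolute value grows with slope $|\beta|(1-\alpha)$ until
$i=U$ and then returns linearly to $0$, so $ET_i^2\leq i^2m$. The corresponding sum of
centered noise has variance $\sigma^2(i-i^2/n)$ by Annex~B. As the columns of $\bar Y$ are
i.i.d., for every $i\geq a$,
\[
\frac{\nm{S_i}^2}{p}\to ET_i^2+\sigma^2\left(i-\frac{i^2}{n}\right)\leq q(i)<q(a-1)\,.
\]
Since $\nm{S_{a-1}}^2/p\to q(a-1)$, every position $i\geq a$ is eliminated.\qed

\end{document}
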